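# Optimal Smoothed Regret for Tree Policies with Continuous Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a contextual bandit learner with actions in $[0,1]$ can compete with $h$-smoothed trees of binary classifiers from a class $\mathcal F$. Under realizability and with a classification oracle, the optimal regret is $\tilde\Theta(T^{2/3}(\ln|\mathcal F|)^{1/3}/h)$. The previous guarantee grew as $T^{4/5}$. With unlimited computation the optimal regret is $\tilde\Theta(\sqrt{T\ln|\mathcal F|}/h)$, even for adversarial losses. The upper bounds hold for every finite class, and the lower bounds match them once $\ln|\mathcal F|\gtrsim h^{-1}\ln T$.

## 1 Introduction

A contextual bandit learner sees a context, acts, and learns only the loss of the action it took. When the action is a real number, such as a dose or a price, the best one may be impossible to locate. Krishnamurthy et al. [11] therefore proposed competing with *smoothed* policies, which randomize over a window of radius $h$.

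Majzoubi et al. [12] made this approach computationally practical. Their policies are binary trees over the action interval, with a classifier from a base class $\mathcal F$ at each node. Write $L=\ln|\mathcal F|$. Under a realizability assumption, their algorithm CATS has regret $\tilde O((T^4L/h^3)^{1/5})$ against trees of every depth, and it needs only a binary classification oracle for $\mathcal F$. With unlimited computation, the best bound we know of comes from running the EXP4 variant of [11] on trees with $K$ leaves and tuning $K$ in $\sqrt{TKL/h}+T/(Kh)$.

We improve both bounds to their optimal order. The table omits logarithmic factors.

| Access to $\mathcal F$ | Previous regret | This paper |
|---|---|---|
| Classification oracle, realizable | $T\,(L/(Th^3))^{1/5}$ [12] | $T\,(L/(Th^3))^{1/3}$ |
| Unrestricted | $T\,(L/(Th^2))^{1/3}$ [11] | $T\,(L/(Th^2))^{1/2}$ |

There are three contributions:

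- We give an oracle-efficient algorithm, PruneTree, with regret $\tilde O(T^{2/3}L^{1/3}/h)$ under the same assumption and oracle as [12] (Theorem 1).
- We give an inefficient algorithm, NestedTree, with regret $\tilde O(\sqrt{TL}/h)$ on arbitrary data (Theorem 3).
- We prove matching lower bounds for large classes (Theorem 4). In particular, polynomially many oracle calls cannot give $\sqrt T$ regret.

**Discussion.** Deep nodes need many samples, and uniform exploration pays a constant for each one. PruneTree explores at a fine scale only among actions that are, on average, nearly optimal at that scale. These actions depend on the context and must be identified with classifiers alone. Discarding the others also breaks realizability, so pruning errors could compound from one scale to the next. The main work is to show that they only add up.

PruneTree runs in polynomial time, but it does not have the logarithmic per-round cost of the online implementation of CATS. Corollary 2 gives regret of order $T^{3/4}$ with an ordinary tree, which predicts in logarithmic time. All our bounds are on expected regret, and we have not optimized logarithmic factors.

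**Related work.** Zhu and Mineiro [16] obtain $\sqrt T$ smoothed regret from a regression oracle, and Yin et al. [15] give a first-order version. Both assume that the whole mean loss function lies in a given class. Here $\mathcal F$ need only express which half of an interval is better. Oracle-efficient methods for general policy classes [1, 2] would need an oracle that optimizes all nodes of the tree jointly.

Our training routine is the filter tree [3], with one batch per level as in [12] and with clipped estimates in the spirit of Catoni [4]. Exploring finely only among good actions is the idea behind zooming [9]. Our greedy search for contexts to keep resembles decision-list learning [14].

NestedTree combines nested exponential weights [13], a form of chaining [5], with implicit exploration [10]. Eldowa and Gaillard [7] use nested weights on hierarchies of policies, but with two-point feedback. One-point feedback cannot exploit such hierarchies in general [6]. Lemma 5 shows that it can for smoothed losses. Hazan and Koren [8] earlier proved lower bounds for online learning with optimization oracles.

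## 2 Preliminaries

**Setting and key definitions.** In round $t$, a context $x_t\in\mathcal X$ and a loss $\ell_t:[0,1]\to[0,1]$ are drawn i.i.d. from $\mathcal D$. The learner sees $x_t$, plays $a_t$, and observes $\ell_t(a_t)$.

Fix $h\in(0,1]$. Let $\kappa_a$ be the uniform density on $W_a=[a-h,a+h]\cap[0,1]$. The length $|W_a|$ lies in $[h,2h]$ and is 1-Lipschitz in $a$. Define
$$\mu(x,a)=\mathbb E\Big[\int\kappa_a(y)\ell(y)\,dy\ \Big|\ x\Big],\qquad \mu^\star(x)=\min_a\mu(x,a).$$
The total variation distance between $\kappa_a$ and $\kappa_{a'}$ is at most $|a-a'|/h$, so smoothed losses are $1/h$-Lipschitz.

**Tree policies.** A node of depth $d$ is an interval $v=[i2^{-d},(i+1)2^{-d})$. Its children are its two halves, and its label $a(v)$ is its left endpoint. Let $\mathcal F$ be a finite class of at least two maps $\mathcal X\to\{\text{left},\text{right}\}$. At a given node, we write $f(x)=c$ when $f$ selects the child $c$.

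A tree policy of depth $j$ places a member of $\mathcal F$ at each node of depth less than $j$. It routes $x$ from the root to depth $j$ and outputs the label there. The class $\mathcal F_\infty$ contains the tree policies of all depths. The *oracle* takes finitely many contexts, each with a real cost for left and for right, and returns a member of $\mathcal F$ of least total cost.

**The performance benchmark.** As in [12],
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\ell_t(a_t)-T\inf_{\pi\in\mathcal F_\infty}\mathbb E_x\,\mu(x,\pi(x)).$$

**Miscellaneous notation.** We assume $T\ge2$, and $\tilde O$ hides powers of $\ln T$. The symbol $\mathbb E_x$ averages over a fresh context with everything else fixed. We write $[z]_M$ for $z$ clipped to $[-M,M]$, and $r_j=2^{-j}/h$.

For a node $v$ of depth at most $j$, let $V_v^j(x)$ be the minimum of $\mu(x,\cdot)$ over the labels of depth-$j$ nodes in $v$. For a child $c$ of $u$, let $\mathrm{gap}_c^j=V_c^j-V_u^j\ge0$. By Lipschitzness,
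$$0\le V_v^j-V_v^i\le r_j\quad(i\ge j),\qquad 0\le V^j_{\rm root}-\mu^\star\le r_j.\tag{1}$$

## 3 Algorithms

### 3.1 Pruning with a classification oracle

PruneTree has an integer parameter $D\ge2$ and runs in stages $j=1,\dots,D$. During stage $j$, the nodes of depth $j$ are called *leaves*. Set
$$\Lambda=\lceil L\rceil+4D,\qquad n_j=\Lambda\,2^{2D+j}.$$

**Active nodes.** Initially every node is active at every context. *Deleting* a node at $x$ makes it and its descendants permanently inactive at $x$. Let $X_v$ be the set of contexts where $v$ is active, and $B_v$ the set where both its children are active. An active node will always keep an active child.

**Exploration.** A *batch* in stage $j$ consists of $n_j$ rounds. In each round, draw a leaf $v$ uniformly. If $v$ is active at $x_t$, play $a_t\sim\kappa_{a(v)}$ and set
$$\hat\mu_t(a)=\frac{\ell_t(a_t)\kappa_a(a_t)}{q(a_t\mid x_t)},\qquad q(y\mid x)=2^{-j}\sum_{\text{leaves }v'\text{ active at }x}\kappa_{a(v')}(y).$$
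Otherwise play $a_t\sim\kappa_{\bar\pi(x_t)}$, where $\bar\pi$ is a default policy, and set $\hat\mu_t\equiv0$.

If $a$ is the label of an active leaf, then $\mathbb E[\hat\mu_t(a)\mid x_t]=\mu(x_t,a)$. Define
$$s_v(x)=\max_{a,a'}\int\frac{(\kappa_a(y)-\kappa_{a'}(y))^2}{q(y\mid x)}\,dy,$$
where $a,a'$ range over the labels of active leaves in $v$. We take $0/0=0$, and $s_v=0$ off $X_v$. For such $a,a'$, the conditional second moment of $\hat\mu_t(a)-\hat\mu_t(a')$ is at most $s_v(x_t)$.

**Algorithm 1: PruneTree.** Start with $\bar\pi\equiv0$. In stage $j$, run the following *epoch* for each $d=0,\dots,j-1$.

1. For every node $u$ of depth $d$, let $\pi_u\leftarrow\mathrm{Train}(u,\mathcal X)$.
2. For every child $c$ of every such $u$, let $S_c^0=\{x\in X_c:\pi_u(x)\notin c\}$.
3. Draw $p$ uniformly from $\{1,\dots,D^2\}$. In pass $i=1,\dots,p$, for all these $c$, let
$$\pi_c\leftarrow\mathrm{Train}(c,S_c^{i-1}),\qquad S_c^i\leftarrow\mathrm{Rescue}(c,S_c^{i-1},\pi_u,\pi_c).$$
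4. Delete each $c$ at all contexts in $S_c^p$.

At the end of the stage, replace $\bar\pi$ by the root policy from step 1 of its epoch $d=0$. After stage $D$, play $a_t\sim\kappa_{\bar\pi(x_t)}$. Stop whenever round $T$ is reached.

Calls for different nodes of the same depth run in parallel and share their batches. Siblings have disjoint sets $S_c^0$, so step 4 never deletes both at the same context.

**Algorithm 2: $\mathrm{Train}(u,S)$.** For each leaf $v\subseteq u$, set $\pi_v\equiv a(v)$. For $e=j-1$ down to the depth of $u$, collect a fresh batch and let $\eta_e=h2^{e-j-D}$. At each depth-$e$ node $v\subseteq u$, with children $c,c'$, use the oracle to find
$$f_v\in\arg\max_{f\in\mathcal F}\sum_t \mathbf 1\{x_t\in S\cap B_v,\ f(x_t)=c\}\,\big[\hat\mu_t(\pi_{c'}(x_t))-\hat\mu_t(\pi_c(x_t))\big]_{1/\eta_e}.$$
On $B_v$, set $\pi_v(x)=\pi_{f_v(x)}(x)$. On $X_v\setminus B_v$, let $\pi_v$ follow the active child. Return $\pi_u$. Later calls and deletions do not alter a returned policy.

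**Algorithm 3: $\mathrm{Rescue}(c,S,\pi_u,\pi_c)$.** Here $u$ is the parent of $c$ and has depth $d$. Set
$$k=2^{D+d-j},\qquad \eta=\frac{h\,4^{d-j}}{2D^3},\qquad b(x)=2D^3r_j+4\eta s_u(x).$$
Collect one fresh batch, and for $E\subseteq S$ define
$$\hat G(E)=\frac1{n_j}\sum_t\mathbf 1_E(x_t)\big[\hat\mu_t(\pi_u(x_t))-\hat\mu_t(\pi_c(x_t))+b(x_t)\big]_{1/\eta}.$$
Let $U_1=S$. For $m=1,\dots,k$, use the oracle to find $g_m\in\mathcal F$ maximizing $\hat G(U_m\cap\{g_m=c\})$. Call the maximum $G_m$, and let $U_{m+1}=U_m\setminus\{g_m=c\}$. Return the set $U_m$ for which $G_m$ is smallest.

Rescue repeatedly spares contexts on which $c$, helped by the bonus $b$, beats the current policy. The random number of passes ensures that $\pi_c$ was last trained on nearly the set where $c$ is deleted. This keeps the errors from compounding.

### 3.2 Nested exponential weights

For NestedTree, let $D=\lceil\log_2T\rceil$. Add the constant classifier "left" to $\mathcal F$, obtaining $\mathcal F^+$. Write a depth-$D$ tree as $\theta=(\theta_0,\dots,\theta_{D-1})$, where $\theta_d\in(\mathcal F^+)^{2^d}$ lists the classifiers at depth $d$. Set
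$$L^+=\ln|\mathcal F^+|,\qquad \chi=1+8\ln\Big(1+\frac T{2h}\Big),\qquad \eta_d=2^dh\sqrt{\frac{2L^+}{\chi T}}.$$

**Algorithm 4: NestedTree.** For full trees, let $\Phi_t(\theta)=\sum_{s\le t}\hat c_s(\theta)$. For prefixes, define recursively
$$\Phi_t(\theta_{<d})=-\frac1{\eta_d}\ln\Big(|\mathcal F^+|^{-2^d}\sum_{\theta_d}e^{-\eta_d\Phi_t(\theta_{\le d})}\Big).$$
In round $t$, define a distribution on trees by $P_t(\theta_d\mid\theta_{<d})\propto e^{-\eta_d\Phi_{t-1}(\theta_{\le d})}$. Play $a_t$ from the density $q_t=\mathbb E_{\theta\sim P_t}\kappa_{\theta(x_t)}$, and set
$$\hat c_t(\theta)=\frac{\ell_t(a_t)\kappa_{\theta(x_t)}(a_t)}{q_t(a_t)+1/T}.$$

## 4 Performance guarantees

The proofs are in the appendices. The following assumption is the hypothesis of the main regret theorem of [12], namely $(h,K)$-realizability for every power of two $K$.

**Definition.** The pair $(\mathcal F,\mathcal D)$ is *realizable* if, for every $j$ and every node $v$ of depth less than $j$, some $f_v^j\in\mathcal F$ sends each context $x$ to a child $c$ of $v$ with $V_c^j(x)=V_v^j(x)$.

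**Theorem 1.** *If $(\mathcal F,\mathcal D)$ is realizable, PruneTree with $D=\max\{2,\lceil\frac13\log_2(T/L)\rceil\}$ satisfies*
$$\mathrm{Reg}=\tilde O\big(T^{2/3}L^{1/3}/h\big).$$
*It makes $\tilde O(T^{2/3})$ oracle calls and uses $\mathrm{poly}(T)$ further operations, counting a classifier evaluation as one operation.*

Up to logarithms, this improves the bound of [12] throughout the range $T\ge L/h^3$ in which that bound is nontrivial. Part of the gain needs no pruning.

**Corollary 2.** *Under realizability, one call to Train with all nodes active, followed by playing the smoothed output, gives $\mathrm{Reg}=\tilde O((T^3L/h^3)^{1/4})$. The output is an ordinary tree policy of depth $O(\log T)$.*

The next result needs neither realizability nor i.i.d. data.

**Theorem 3.** *On any fixed sequence $(x_t,\ell_t)_{t\le T}$, NestedTree satisfies*
$$\mathbb E\sum_t\ell_t(a_t)-\inf_{\pi\in\mathcal F_\infty}\sum_t\int\kappa_{\pi(x_t)}\ell_t=O\Big(\frac{\sqrt{TL}}h\ln^{3/2}T\Big).$$
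*In particular, the same bound holds for $\mathrm{Reg}$ under any $\mathcal D$.*

For the lower bounds, $L$ denotes a given upper bound on $\ln|\mathcal F|$. An *$M$-query learner* knows $T,h,L,\mathcal X$ and has unlimited computation, but accesses $\mathcal F$ only through at most $M$ oracle calls. Each call reveals the returned classifier on all of $\mathcal X$. Ties are broken by a fixed order that is part of the instance. PruneTree is such a learner.

**Theorem 4.** *There are absolute constants $C,c_0>0$ such that the following hold for all $h\le1/32$.*

*(a) Suppose $L\ge Ch^{-1}\ln T$ and $T\ge L/h^2$. Every learner, even one that knows $\mathcal F$, has $\mathrm{Reg}\ge c_0\sqrt{TL}/h$ on some realizable instance with $\ln|\mathcal F|\le L$.*

*(b) Suppose $M\ge1$, $L\ge Ch^{-1}\ln(MT)$ and $T\ge L/h^3$. Every $M$-query learner has $\mathrm{Reg}\ge c_0T^{2/3}L^{1/3}/h$ on some realizable instance with $\ln|\mathcal F|\le L$.*

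Majzoubi et al. also bound the regret against trees with $K$ leaves by $(K^2T^2L/h)^{1/3}$. They conjecture that this dependence on $K$ is a cost of efficient training. In our hard instances an optimal tree has $K=\Theta(1/h)$ leaves, so part (b) confirms that cost at this scale, for every oracle-efficient learner. For $K\gg1/h$, Theorem 1 removes the dependence on $K$.

## 5 Conclusion

For smoothed tree policies, the optimal regret exponent is $1/2$ with unrestricted access to the base class and $2/3$ with a classification oracle. Two questions remain open. One is the exact dependence on $h$ when $\ln|\mathcal F|\ll1/h$. The other is whether the exponent $2/3$ is attainable in logarithmic time per round.

## References

[1] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML 2014.

[2] K. Banihashem, M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109.

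[3] A. Beygelzimer, J. Langford, P. Ravikumar. Error-correcting tournaments. ALT 2009.

[4] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist., 2012.

[5] N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT 2017.

[6] K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos, P. Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414.

[7] K. Eldowa, P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965.

[8] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC 2016.

[9] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC 2008.

[10] T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS 2014.

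[11] A. Krishnamurthy, J. Langford, A. Slivkins, C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. JMLR 21, 2020.

[12] M. Majzoubi, C. Zhang, R. Chari, A. Krishnamurthy, J. Langford, A. Slivkins. Efficient contextual bandits with continuous actions. NeurIPS 2020.

[13] M. Martin, P. Mertikopoulos, T. Rahier, H. Zenati. Nested bandits. ICML 2022.

[14] R. Rivest. Learning decision lists. Machine Learning, 1987.

[15] M. Yin, H. Qin, C. Zhang. Efficient first-order contextual bandits with large action spaces. arXiv:2612.34157.

[16] Y. Zhu, P. Mineiro. Contextual bandits with smooth regret: efficient learning in continuous action spaces. ICML 2022.

## Appendix A. Variance and concentration

Nearby windows differ mainly at their edges. The next lemma shows that any mixture of windows samples those edges often enough on average. Define
$$\kappa_a^w(y)=\inf\{\kappa_{a'}(y):a'\in[0,1],\ |a'-a|\le w\}.$$

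**Lemma 5.** *Let $P$ be a finite measure on $[0,1]$ of mass $|P|$, and let $\kappa_P=\int\kappa_a\,dP(a)$. For all $w,\gamma>0$,*
$$\int_0^1\!\!\int\frac{(\kappa_a(y)-\kappa_a^w(y))^2}{\kappa_P(y)+\gamma}\,dP(a)\,dy\le\frac w{h^2}\Big(1+8\ln\Big(1+\frac{|P|}{2h\gamma}\Big)\Big).$$

*Proof.* If $w\ge h$, the numerator is at most $\kappa_a(y)/h$, so the integral is at most $1/h\le w/h^2$. Assume $w<h$. Pairs with $|a-y|>h$ contribute nothing.

If $|a-y|\le h-w$, then $y\in W_{a'}$ whenever $|a'-a|\le w$, and $\kappa_{a'}(y)/\kappa_a(y)=|W_a|/|W_{a'}|\ge1-w/h$. The numerator is then at most $\kappa_a(y)^2w^2/h^2\le\kappa_a(y)w/h^2$. These pairs contribute at most $w/h^2$.

For the remaining pairs, the numerator is at most $h^{-2}$, and $\kappa_P(y)\ge P[y-h,y+h]/(2h)$. Hence those with $a>y$ contribute at most
$$\frac2h\int_0^1\frac{P(y+h-w,\,y+h]}{2h\gamma+P[y-h,\,y+h]}\,dy.$$
Cover $[0,1]$ by at most $2/h$ intervals $[z,z+h]$. For one of them, put $H(y)=2h\gamma+P[z,y+h]$. For $y\in[z,z+h]$, the integrand is at most
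$$\frac{H(y)-H(y-w)}{H(y)}\le\ln H(y)-\ln H(y-w).$$
Its integral over that interval is therefore at most
$$\int_{z+h-w}^{z+h}\ln H-\int_{z-w}^{z}\ln H\le w\ln\Big(1+\frac{|P|}{2h\gamma}\Big).$$
Sum over the intervals, and treat $a<y$ by reflection. ∎

We deduce that in stage $j$, for every context $x$ and depth $e<j$,
$$\sum_{v\text{ of depth }e}s_v(x)\le\frac{20D\,2^{j-e}}{h^2}.\tag{2}$$
Let $P$ be the counting measure on the labels of active leaves, so that $q=2^{-j}\kappa_P$. Take $w=2^{-e}$ and $\gamma=1/(2h)$. Two distinct labels in the same depth-$e$ node satisfy
$$(\kappa_a-\kappa_{a'})^2\le(\kappa_a-\kappa_a^w)^2+(\kappa_{a'}-\kappa_{a'}^w)^2.$$
Wherever $\kappa_P>0$, we have $\kappa_P\ge(\kappa_P+\gamma)/2$. Each label lies in one depth-$e$ node, so Lemma 5 bounds the left side of (2) by $2^{j+1-e}h^{-2}(1+8\ln(1+2^j))$. The last factor is at most $10D$.

**Lemma 6.** *Let $Z_1,\dots,Z_n$ be i.i.d. copies of a square-integrable $Z$, and let $\eta,\lambda>0$. With probability at least $1-2e^{-\lambda}$,*
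$$\Big|\frac1n\sum_t[Z_t]_{1/\eta}-\mathbb EZ\Big|\le\eta\,\mathbb EZ^2+\frac\lambda{\eta n}.$$

*Proof.* For every real $y$, $e^{[y]_1}\le1+y+y^2$. Thus $\mathbb E\exp(\pm\eta[Z]_{1/\eta})\le\exp(\pm\eta\mathbb EZ+\eta^2\mathbb EZ^2)$. Multiply over $t$ and apply Markov's inequality for each sign. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 2

Write $\varepsilon=r_D$. We measure the damage done by deletions with a potential. In stage $j$, for a node $v$ of depth less than $j$, set
$$\psi_v(x)=\max_{j\le i\le D}\mathrm{gap}_c^i(x)\quad\text{if $c$ is the only active child of $v$ at $x$.}$$
In all other cases set $\psi_v(x)=0$. Define
$$\Psi_u=\sum_{v\subseteq u}\psi_v,\qquad\Psi=\mathbb E_x\Psi_{\rm root}.$$
Initially $\Psi=0$. Passing to the next stage cannot increase $\Psi$, because the maxima range over fewer indices and the former leaves have lost no children.

For a policy $\pi_v$ built by Train, let
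$$R_v(x)=\mathbf 1_{X_v}(x)\big(\mu(x,\pi_v(x))-V_v^j(x)\big)\ge0.$$
The probabilities in the next two lemmas are conditional on the history before the call.

### B.1 Training on a pruned tree

**Lemma 7.** *Except with probability $2e^{-4D}$ per internal node of its subtree, $\mathrm{Train}(u,S)$ satisfies*
$$\mathbb E_x[\mathbf 1_SR_u]\le\mathbb E_x[\mathbf 1_S\Psi_u]+\alpha_u.$$
*Here the numbers $\alpha_u\ge0$ do not depend on $S$, and their sum over the nodes of any one depth is at most $42D^2\varepsilon$.*

*Proof.* Fix a node $v$ of depth $e<j$ with children $c,c'$. Define
$$A_v(x)=\mathbf 1_{B_v}(x)\big(\mu(x,\pi_{f_v(x)}(x))-\mu(x,\pi_{f_v^j(x)}(x))\big).$$
The policies $\pi_c,\pi_{c'}$ are fixed before the batch for depth $e$. Apply Lemma 6 with $\lambda=\Lambda$ to the objective of each $f\in\mathcal F$. Since $f_v$ scores at least as well as $f_v^j$, except with probability $2|\mathcal F|e^{-\Lambda}\le2e^{-4D}$ we have
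$$\mathbb E_x[\mathbf 1_SA_v]\le2\eta_e\,\mathbb E_xs_v+\frac{2\Lambda}{\eta_en_j}.\tag{3}$$

On $B_v$, realizability gives $R_v=A_v+R_{f_v^j(x)}$. If $c$ is the only active child, then $R_v=R_c+\mathrm{gap}_c^j\le R_c+\psi_v$. So at every context,
$$R_v\le A_v+\psi_v+R_c+R_{c'}.$$
Leaves have $R_v=0$. Unrolling the recursion proves the claim, with $\alpha_u$ the sum of the right side of (3) over the internal nodes in $u$.

By (2), the right side of (3) sums to at most $40D\varepsilon+2\varepsilon$ over all nodes of depth $e$. There are at most $D$ depths. ∎

*Proof of Corollary 2.* We may assume $T\ge L/h^3$, since otherwise the bound exceeds $T$. Take $j=D=\max\{2,\lceil\frac14\log_2(T/(hL))\rceil\}$ and call $\mathrm{Train}(\mathrm{root},\mathcal X)$. This takes $D\Lambda8^D$ rounds. Here $\Psi=0$ and the failure probability is at most $\varepsilon$. By Lemma 7 and (1), each later round has expected regret $O(D^2\varepsilon)$. The total is $O(D\Lambda8^D+TD^22^{-D}/h)$, as claimed. ∎

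### B.2 One call to Rescue

Let $c'$ be the sibling of $c$, and put
$$\zeta=\frac{k\Lambda}{\eta n_j}=2D^32^{-d}\varepsilon,\qquad C_u=\mathbb E_x[R_u+2b]+k\zeta.$$
The next lemma shows that the spared contexts are cheap to explore, and that deleting $c$ on the others does little damage.

**Lemma 8.** *Let $S\subseteq S_c^0$, and let $S'$ be the output of Rescue. Except with probability $4e^{-4D}$,*
$$\mathbb E_x[\mathbf 1_{S\setminus S'}\,\mathrm{gap}_c^j]\le C_u,\tag{4}$$
$$\mathbb E_x\Big[\mathbf 1_{S'}\max_{j\le i\le D}\mathrm{gap}_{c'}^i\Big]\le(1+D^{-2})\,\Gamma,\qquad\Gamma=\mathbb E_x[\mathbf 1_SR_c]+\frac{C_u}k+\zeta.\tag{5}$$

*Proof.* On $S$, let $z(x)=\mu(x,\pi_u(x))-\mu(x,\pi_c(x))$. The variable $Z$ that is clipped in $\hat G$ has conditional mean $z+b$. By (2), $d<j$ and $D\ge2$,
$$\eta b\le2^{-j}4^{d-j}+20\cdot8^{d-j}/D^5\le1/4.$$
Therefore
$$\eta\,\mathbb E[Z^2\mid x]\le2\eta s_u+2\eta b^2\le2\eta s_u+b/2=b-D^3r_j.$$
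Every set that Rescue could evaluate is specified by a sequence of at most $k$ classifiers. There are at most $2|\mathcal F|^k$ such sets, and this family is fixed before the batch. Apply Lemma 6 to each $\mathbf 1_EZ$ with $\lambda=k\Lambda$. Except with probability $4e^{-4D}$, all these sets satisfy
$$\mathbb E_x[\mathbf 1_E(z+D^3r_j)]-\zeta\le\hat G(E)\le\mathbb E_x[\mathbf 1_E(z+2b)]+\zeta.\tag{6}$$

We have $z\le R_u-\mathrm{gap}_c^j$. Summing the upper bound in (6) over the disjoint sets $U_m\setminus U_{m+1}$ gives
$$\sum_{m=1}^kG_m+\mathbb E_x[\mathbf 1_{S\setminus U_{k+1}}\mathrm{gap}_c^j]\le C_u.$$
The top classifier of $\pi_u$ sends all of $S$ to $c'$. It scores zero at every step, so every $G_m\ge0$. This proves (4), and shows that $\min_mG_m\le C_u/k$.

For (5), let $\Delta=V_{c'}^j-V_c^j$, and let $E_i=S'\cap\{f_u^i=c\}$ for $j\le i\le D$. Each $E_i$ is a candidate at the selected step, so $\hat G(E_i)\le C_u/k$. On $S$ we have $\pi_u(x)\in c'$, and hence $z\ge\Delta-R_c$. The lower bound in (6) now gives
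$$\mathbb E_x[\mathbf 1_{E_i}(\Delta+D^3r_j)]\le\Gamma.\tag{7}$$

By realizability, $\mathrm{gap}_{c'}^i=0$ on $S'\setminus E_i$. On $E_i$ it equals $V_{c'}^i-V_c^i$, which is nonnegative and within $r_j$ of $\Delta$ by (1). Consequently, on $S'$,
$$\max_{j\le i\le D}\mathrm{gap}_{c'}^i\le\Delta_++r_j\sum_{i>j}\mathbf 1_{E_i}.$$
Taking $i=j$ in (7) gives $\mathbb E_x[\mathbf 1_{S'}\Delta_+]=\mathbb E_x[\mathbf 1_{E_j}\Delta]\le\Gamma$. Since $\Delta\ge-r_j$ on $E_i$, (7) also gives $r_j\Pr(E_i)\le\Gamma/(D^3-1)$. Finally, $(D-1)/(D^3-1)\le D^{-2}$. ∎

### B.3 Pruning errors only add up

**Lemma 9.** *At the start and end of every epoch, $\mathbb E\Psi=O(D^5\varepsilon)$. After epoch $d$ of stage $j$,*
$$\mathbb E\Big[2^{-(d+1)}\sum_{c\text{ of depth }d+1}\mathbb E_x[\mathbf 1_{X_c}\mathrm{gap}_c^j]\Big]=O(D^7r_j).\tag{8}$$

*Proof.* Condition on the history before the epoch. For the analysis, generate all $D^2$ passes independently of $p$, although only the first $p$ are played. This is possible because the active sets do not change before step 4.

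The conclusions of Lemmas 7 and 8 hold for all these calls, except with probability $(6D^2+2)2^De^{-4D}\le4^{-D}$. Both $\Psi$ and the quantity in (8) are always at most $2^D$. Failure therefore adds at most $2^{-D}\le\varepsilon$ to their expectations. Assume from now on that all calls succeed, an event independent of $p$.

Lemma 7, inequality (2) and the identity $k\zeta=2D^3r_j$ give
$$\sum_{u\text{ of depth }d}C_u\le\Psi+O(D^32^dr_j).\tag{9}$$

Deleting $c$ at $x$ changes $\psi_u(x)$ from zero to $\max_i\mathrm{gap}_{c'}^i(x)$, and changes $\Psi_c(x)$ to zero. No other term changes. By (5) and Lemma 7, applied to pass $p$, the new potential satisfies
$$
\begin{aligned}
\Psi'&\le\Psi+\sum_c\Big((1+D^{-2})\big(\mathbb E_x[\mathbf 1_{S_c^{p-1}}\Psi_c]+\alpha_c+C_u/k+\zeta\big)-\mathbb E_x[\mathbf 1_{S_c^p}\Psi_c]\Big)\\
&\le\Big(1+D^{-2}+\frac4k\Big)\Psi+\sum_c\mathbb E_x[\mathbf 1_{S_c^{p-1}\setminus S_c^p}\Psi_c]+O(D^3\varepsilon).
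\end{aligned}
$$
The second line uses (9), $2^dr_j/k=\varepsilon$, and $\sum_c\mathbb E_x\Psi_c\le\Psi$.

For fixed $c$, the sets $S_c^{p-1}\setminus S_c^p$ are disjoint as $p$ varies. The remaining sum therefore averages to at most $D^{-2}\Psi$ over $p$. Hence
$$\mathbb E\Psi'\le(1+2D^{-2}+4/k)\,\mathbb E\Psi+O(D^3\varepsilon).$$
There are at most $D^2$ epochs, and the sum of $1/k=2^{j-D-d}$ over all of them is at most 4. The product of the multipliers is thus bounded by an absolute constant. This proves $\mathbb E\Psi=O(D^5\varepsilon)$.

After the epoch, $c$ is active only where $\pi_u(x)\in c$ or $x\in S_c^0\setminus S_c^p$. On the first set, $\mathrm{gap}_c^j\le R_u$. On the second, apply (4) to each pass. Together these give
$$\mathbb E_x[\mathbf 1_{X_c}\mathrm{gap}_c^j]\le(D^2+1)C_u.$$
Now (8) follows from (9), the bound on $\mathbb E\Psi$, and $\varepsilon\le r_j$. ∎

### B.4 Proof of Theorem 1

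We may assume $T\ge L$. Every action is drawn from some $\kappa_a$. Call $\mu(x_t,a)-\mu^\star(x_t)$ the *excess* of that round. Regret is at most the expected total excess. Since excess is nonnegative, we may count all stages even if they would run past round $T$.

By Lemmas 7 and 9 and (1), the default policy produced by stage $j$ has expected excess $O(D^5r_j)$.

Consider stage $j\ge2$. Compare a leaf $v$ with its parent, telescope the gaps up to the root, and use (1):
$$\mu(x,a(v))-\mu^\star(x)\le3r_j+\sum_c\mathrm{gap}_c^{j-1}(x).$$
The sum is over the ancestors of $v$ at depths $1,\dots,j-1$. If $v$ is active, so are these ancestors. A uniform leaf lies below a given node of depth $d+1$ with probability $2^{-(d+1)}$.

Active sets only shrink. So the conditional expected excess of every round of the stage is at most the mean excess of $\bar\pi$ plus
$$3r_j+\sum_{d=0}^{j-2}2^{-(d+1)}\sum_{c\text{ of depth }d+1}\mathbb E_x[\mathbf 1_{X_c}\mathrm{gap}_c^{j-1}],$$
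with $X_c$ taken at the start of the stage. This bound is fixed when the stage starts, and by (8) its expectation is $O(D^8r_j)$. In stage 1 the same estimate is trivial, because $r_1\ge1/2$.

A stage has $O(D^4n_j)$ rounds, and $n_jr_j=\Lambda4^D/h$. Adding the rounds after stage $D$,
$$\mathrm{Reg}=O\Big(\frac{D^{13}\Lambda4^D}h+\frac{D^5T2^{-D}}h\Big).$$
With $2^D=\Theta((T/L)^{1/3})$ and $\Lambda=O(DL)$, this is the claimed bound.

An epoch makes $O(D^2(2^D+2^{d+1}k))=O(D^24^D)$ oracle calls, for a total of $O(D^44^D)$. All sets and policies are computed by polynomial-size circuits in the outputs of the returned classifiers. Each $s_v(x)$ is a maximum of at most $4^D$ integrals of step functions with $O(2^D)$ pieces. The remaining computation is therefore polynomial in $T$. ∎

## Appendix C. Proof of Theorem 3

We may assume $h\ge1/T$. A tree of depth less than $D$ can be padded with the constant classifier without changing its output. Truncating a deeper tree changes its total smoothed loss by at most $T2^{-D}/h\le1/h$. So it suffices to compete with a fixed depth-$D$ tree $\theta^\star$.

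Fix a round $t$, and let $\delta=\Phi_t-\Phi_{t-1}$. Then $\delta(\theta)=\hat c_t(\theta)$ on full trees, and
$$\delta(\theta_{<d})=-\frac1{\eta_d}\ln\mathbb E_{P_t}\big[e^{-\eta_d\delta(\theta_{\le d})}\,\big|\,\theta_{<d}\big].$$
Let $m_d$ be the minimum of $\hat c_t$ over the trees extending $\theta_{<d}$. Backward induction and Jensen's inequality give
$$m_d\le\delta(\theta_{<d})\le\mathbb E_{P_t}[\hat c_t\mid\theta_{<d}].$$
Hence $Y=\delta(\theta_{\le d})-m_d$ satisfies $0\le Y\le\mathbb E_{P_t}[\hat c_t-m_d\mid\theta_{\le d}]$. Apply $e^{-y}\le1-y+y^2/2$ to $y=\eta_dY$, followed by $-\ln z\ge1-z$ and Jensen's inequality:
$$\delta(\theta_{<d})\ge\mathbb E_{P_t}\Big[\delta(\theta_{\le d})-\frac{\eta_d}2(\hat c_t-m_d)^2\,\Big|\,\theta_{<d}\Big].$$
Combining the levels,
$$\mathbb E_{P_t}\hat c_t\le\Phi_t(\emptyset)-\Phi_{t-1}(\emptyset)+\sum_{d<D}\frac{\eta_d}2\,\mathbb E_{P_t}(\hat c_t-m_d)^2.\tag{10}$$

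Trees with the same prefix $\theta_{<d}$ output actions within $2^{-d}$ of each other. Apply Lemma 5 with $P$ the law of $\theta(x_t)$ under $P_t$, $w=2^{-d}$ and $\gamma=1/T$. It gives
$$\mathbb E_{a_t}\mathbb E_{P_t}(\hat c_t-m_d)^2\le\chi2^{-d}/h^2.$$

The estimator satisfies
$$\mathbb E_{a_t}\hat c_t(\theta^\star)\le\int\kappa_{\theta^\star(x_t)}\ell_t,\qquad\mathbb E_{a_t}\mathbb E_{P_t}\hat c_t=\int\frac{q_t^2\ell_t}{q_t+1/T}\ge\int q_t\ell_t-\frac1T.$$
Also $\Phi_0=0$. Keeping only the term of $\theta^\star$ at each level gives $\Phi_T(\emptyset)\le\Phi_T(\theta^\star)+\sum_d2^dL^+/\eta_d$. Summing (10) over $t$ therefore bounds the regret by
$$1+\frac1h+\sum_{d<D}\Big(\frac{2^dL^+}{\eta_d}+\frac{\eta_dT\chi2^{-d}}{2h^2}\Big)=1+\frac1h+\frac{D\sqrt{2\chi TL^+}}h.$$
Since $D,\chi=O(\ln T)$ and $L^+\le2L$, the theorem follows. ∎

## Appendix D. Proof of Theorem 4

In part (a), set $\beta=(L/T)^{1/2}$ and $M=1$. In part (b), set $\beta=(L/T)^{1/3}$. In both cases $\beta\le h$ and $T\beta\ge L/h$. We construct a random realizable instance on which the average regret is $\Omega(T\beta/h)$. Throughout, $C$ is a sufficiently large constant.

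### D.1 The common construction

**Losses.** Choose $m$ with $4h\le2^{-m}<8h$, and call the nodes of depth $m$ *cells*. The *arm* of a cell is its central interval of length $2h$. The loss outside the arms is 1.

Group the cells into sibling pairs. Both arms of the rightmost pair have loss $1/4$. The other $J=2^{m-1}-1$ pairs are called *gadgets*, and $1/(32h)\le J\le1/(8h)$.

Gadget $v$ has a flag $\phi_v(x)\in\{0,1\}$ and a sign $\sigma_v(x)\in\{\pm1\}$. If $\phi_v(x)=1$, let $\xi_v=\sigma_v(x)$. Otherwise let $\xi_v$ be an independent uniform sign. The left and right arms of $v$ have losses $(1-\xi_v)/2$ and $(1+\xi_v)/2$.

**Classifiers.** Let $N=100MT^2$, $\nu=\lfloor L/2\rfloor$ and $N'=2^\nu$. Each gadget has $N$ candidate flags and $N'$ candidate signs, specified below. Its true flag and sign are selected by independent uniform hidden indices. The class $\mathcal F$ lists:

- the two constant classifiers;
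- every candidate sign, with $+1$ meaning left;
- every disjunction of candidate flags that uses at most one candidate per gadget, with true meaning left.

Thus $|\mathcal F|\le2+JN'+(N+1)^J\le e^L$.

**Realizability.** For $j\le m$, all labels are cell endpoints and have smoothed loss 1, so any classifier works.

Let $j>m$. A window centered in a cell overlaps no other cell's arm in positive length. Within a cell whose arm has mean loss $\bar\ell(x)$, we therefore have $\mu(x,a)=1-(1-\bar\ell(x))\,\omega(a)$. Here $\omega(a)\in[0,1]$ does not depend on $x$, and it equals 1 at the cell's center, which is a label. So constants work at nodes of depth at least $m$. A constant also works at the rightmost pair, and $\sigma_v$ works at gadget $v$.

The value $V^j$ is 0 at a flagged gadget, $1/2$ at an unflagged gadget, and $1/4$ at the rightmost pair. At any higher node, it is therefore optimal to go left exactly when the left child contains a flagged gadget. This rule belongs to $\mathcal F$.

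In particular, a tree of depth $m+1$ attains the least mean loss at every context, even among unsmoothed actions.

**Reduction to one gadget.** A *pull* of $v$ is a play in one of its arms. A *hit* is a pull made while $v$ is flagged. Let $H_v$ count the hits and $Y_v$ the other pulls. Let $O_v$ count the rounds in which $v$ is the only flagged gadget.

No round has negative conditional regret. A pull that is not a hit costs at least $1/4$, and so does failing to pull the only flagged gadget. Hence
$$\mathrm{Reg}\ge\frac18\sum_v\mathbb E\big[Y_v+(O_v-H_v)_+\big].\tag{11}$$

Let $n_0=\lfloor T\beta/100\rfloor$. Call $v$ *solved* if more than $n_0/2$ hits occur among its first $n_0$ pulls, or among all its pulls if there are fewer. If $v$ is not solved and $O_v\ge T\beta/2$, the bracket in (11) is at least $n_0/2$. Indeed, either there are $n_0$ pulls and $Y_v\ge n_0/2$, or else $H_v\le n_0/2$.

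In both parts, the values $\phi_v(x_t)$ will be independent Bernoulli$(\beta)$ variables. Then $O_v$ is binomial with mean at least $\frac78T\beta$, and Chebyshev's inequality gives $\Pr(O_v<T\beta/2)\le1/4$. It thus suffices to show that
$$\Pr(v\text{ is solved})\le1/4\quad\text{for every gadget }v,\tag{12}$$
since (11) then gives regret $\Omega(Jn_0)=\Omega(T\beta/h)$.

Fix $v$. Let $\mathbb P$ denote the real experiment. Let $\mathbb Q$ denote the experiment in which $\xi_v$ is always an independent uniform sign.

### D.2 Part (a)

A context consists of independent Bernoulli$(\beta)$ bits, one per candidate flag, and an independent uniform vector $z_u\in\mathbb F_2^\nu$ for each gadget $u$. The candidate signs of $u$ are the parities $(-1)^{\langle\theta,z_u\rangle}$ with $\theta\in\mathbb F_2^\nu$. The class $\mathcal F$ does not depend on the hidden indices and may be given to the learner.

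Let $n_1=\lceil L/10\rceil$. Since $T\beta\ge32L$, we have $n_1\le n_0/2$.

Under $\mathbb Q$, the learner's observations are independent of the flag index of $v$. In each round, the average of the $N$ candidate flags of $v$ differs from $\beta$ by at most $N^{-1/2}$ in expectation. So the expected number of hits among the first $n_0$ pulls is at most
$$\beta n_0+T/\sqrt N\le L/100+1.$$
By Markov's inequality, this number reaches $n_1$ with probability at most $1/8$.

Under $\mathbb P$, condition on all hidden indices except the parity vector of $v$. Given the past, this vector is uniform on the solutions of the linear equations revealed by earlier hits. A new hit therefore returns a uniform sign, unless its $z_v$ lies in the span of the vectors from those hits.

Until the $n_1$-th hit, a fresh $z_v$ lies in that span with probability at most $2^{n_1-\nu}$. So $\mathbb P$ and $\mathbb Q$ can be coupled to agree up to that hit, except with probability $T2^{n_1-\nu}\le1/8$. This proves (12). ∎

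### D.3 Part (b)

Contexts are uniform on a set of size $100T^2$. The candidate flags are tables of independent Bernoulli$(\beta)$ bits, and the candidate signs are tables of independent uniform signs. All tables are independent. The oracle returns the first minimizer in a fixed order of the candidate indices, which depends neither on the tables nor on the hidden indices.

The contexts $x_1,\dots,x_T$ are distinct with probability at least $0.99$. The terms of (11) are nonnegative, so we may fix distinct contexts at the cost of a constant factor. The values $\phi_u(x_t)$ are then independent Bernoulli$(\beta)$, as required. We stop every run below just after the $n_0$-th pull of $v$, or at time $T$.

**The censored run.** Consider the run in which the oracle ignores all entries of $\mathcal F$ that name the true flag or the true sign of $v$. Let $\Omega$ collect all randomness except the two tables $\phi_v,\sigma_v$ and the outcomes $\xi_{v,t}$, with their coins. It includes the hidden indices and the learner's randomness. The censored run is determined by $\Omega$ and the observed values of $\xi_{v,t}$.

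Let $E_\phi$ be the event that restoring the entries naming the true flag would change the entry selected for some query of this run. Define $E_\sigma$ in the same way for the true sign. No entry names both. So outside $E_\phi\cup E_\sigma$, the real run equals the censored run.

Under $\mathbb Q$, the run with the flag entries restored is independent of the hidden flag index. Each selected entry names at most one candidate flag of $v$, and on $E_\phi$ one of them names the true one. The same reasoning applies to signs. Hence
$$\mathbb Q(E_\phi)\le M/N,\qquad\mathbb Q(E_\sigma)\le M/N'.$$

**The flag alone carries no signal.** Under $\mathbb P$, condition on $(\Omega,\phi_v)$. The values $\xi_{v,t}$ are independent uniform signs, because the values $\sigma_v(x_t)$ are. So $(\Omega,\phi_v,(\xi_{v,t})_t)$ has the same law under $\mathbb P$ and $\mathbb Q$.

It follows that $\mathbb P(E_\phi)\le1/100$. It also follows that $\phi_v$ is independent of the censored run. That run has at most $\beta n_0$ hits in expectation, so it solves $v$ with probability at most $2\beta\le1/16$.

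**The sign alone carries a weak signal.** Under $\mathbb P$, condition instead on $(\Omega,\sigma_v)$. The values $\xi_{v,t}$ are independent with means $\beta\sigma_v(x_t)$. The likelihood ratio of $(\Omega,\sigma_v,\text{censored run})$ with respect to $\mathbb Q$ is therefore
$$\prod_{t:\ v\text{ is pulled}}\big(1+\beta\sigma_v(x_t)\xi_{v,t}\big).$$
Under $\mathbb Q$, each factor has conditional second moment $1+\beta^2$, and there are at most $n_0$ factors. The second moment of the product is thus at most $e^{\beta^2n_0}\le e^{L/100}$. The event $E_\sigma$ is determined by these variables, so the Cauchy–Schwarz inequality gives
$$\mathbb P(E_\sigma)\le\sqrt{e^{L/100}M/N'}\le1/100.$$

Altogether, $v$ is solved with probability at most $1/100+1/100+1/16<1/4$. This proves (12). ∎
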